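\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\minimise}{minimise}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}

\title{Existence and nonexistence of stationary points\\ in nonconvex optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for local search methods in optimal control, including exact penalty DCA-type methods, assert that
strong limit points of the iterates are stationary. We show that there may be no stationary points to converge to. Every
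smooth system whose set of trajectories is not closed can be supplemented with a smooth cost variable in such a way that
no control is stationary. Moreover, there is a $C^\infty$ Lagrangian of quadratic growth whose Euler--Lagrange equation
has no weak solution with zero boundary values. For this Lagrangian the DCA approaches the infimum from every initial
guess, but never has a limit point. We also give an autonomous semialgebraic DC (Difference-of-Convex functions) problem
without d-stationary controls. We then prove that for problems that are smooth in the state, a flat valley of local
minimisers of the Hamiltonian is the only obstruction: without such valleys there is always an ordinary control
satisfying a local form of the maximum principle, with no convexity assumptions. In addition, after a generic smooth
perturbation every nearly optimal control is close to an exactly d-stationary one.
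\end{abstract}

\section{Introduction}

An optimal control problem that violates the convexity condition of Filippov\cite{Filippov} need not have a solution.
Local search methods are nevertheless applied to such problems, with the more modest aim of finding a stationary point.
Their analysis usually ends with a statement about strong limit points of the iterates, should there be any.
Dolgopolik\cite{Dolgopolik} proved a result of this type for the boosted steering exact penalty DCA (B-STEP-DCA), a
method for optimal control problems with DC data that need not be convex in the control. A similar result for inexact DC
algorithms in Hilbert spaces was obtained by Khanh et al.\cite{Khanh}.

In the nonsmooth case these methods only guarantee criticality. The sharper property of d-stationarity can be attained
in finite dimensions, as was shown by Pang et al.\cite{Pang} and, more recently, by Feng and Yuan\cite{FengYuan} and
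Le Thi et al.\cite{LeThi}. The construction of methods converging to d-stationary points of nonsmooth optimal control
problems was proposed as a direction of research in Ref.\cite{Dolgopolik}.

The danger that a sequence of controls has no strong limit points was recognised long ago, and led Williamson and
Polak\cite{WilliamsonPolak} to study limits in the space of relaxed controls. Strong convergence for certain nonconvex
control costs was established by Natemeyer and Wachsmuth\cite{Natemeyer}, while Coron et al.\cite{Coron} used a
Palais--Smale type condition to prove existence of optimal controls. There is, however, a more basic question:
\emph{does a nonconvex problem have any stationary controls?} The principle of Ekeland\cite{Ekeland} supplies only
approximate ones. Classical examples suggest a positive answer. The Bolza functional $\int ((\dot x^2-1)^2+x^2)\,dt$ has
no minimiser, but has infinitely many stationary points. The associated damped dynamics fails to minimise it (Ball et
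al.\cite{BHJPS}) and, for a class of initial data, converges strongly to a stationary point (Friesecke and
McLeod\cite{FrieseckeMcLeod}). We know of no earlier example of a smooth free-endpoint problem with a compact convex
control set, or of a smooth coercive one-dimensional variational problem, that has no stationary points.

Our first goal is to show that the answer is negative, and that the failure can be produced in any smooth system whose
set of trajectories is not closed (Theorem~\ref{th:universal}). It also occurs in the basic problem of the calculus of
variations, for arbitrarily small smooth perturbations of a convex Lagrangian (Theorem~\ref{th:EL}). For the latter
problem B-STEP-DCA has no limit points, whatever the initial guess (Corollary~\ref{cor:DCA}). In the nonsmooth case a
short semialgebraic formula suffices (Theorem~\ref{th:semialg}). Hence no method can converge to d-stationary points on
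the whole class of problems considered in Ref.\cite{Dolgopolik}. In each example, zero cost would force the state to
solve a differential inclusion that has no solutions. An auxiliary variable records any positive cost and, once it is
positive, makes the problem so regular that a descent direction exists. The nested barriers that we use are reminiscent
of the construction of stable equilibria of arbitrary index by Bonatti and Villadelprat\cite{Bonatti}.

Our second goal is to identify the obstruction. In all these examples the Hamiltonian has, at some points, a continuum
of local minimisers. We prove that if this is excluded, then the maximum principle with a local minimum condition is
always solvable in ordinary controls (Theorem~\ref{th:existence}). The proof combines the selection theorem of
Fryszkowski\cite{Fryszkowski} with an idea from the theory of implicit differential equations, due to
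Ricceri\cite{Ricceri} and Bielawski and G\'orniewicz\cite{Bielawski}, that zero-dimensional solution sets admit lower
semicontinuous multiselections. By a different, variational argument we show that for generic problems of this type the
error term in Ekeland's principle can be removed (Theorem~\ref{th:generic}).

Sections~\ref{sect:problem} and \ref{sect:conditions} contain the problem statement and the notion of stationarity.
The counterexamples are constructed in Section~\ref{sect:nonexistence}, and the existence theorems are proved in
Section~\ref{sect:existence}.

\section{Problem formulation}\label{sect:problem}

Let $U\subset\R^m$ be a nonempty compact convex set. A \emph{control} is a measurable map $u\colon[0,T]\to U$.
We study the problem
\[
\begin{aligned}
 &\minimise\enspace I(u)=\int_0^T F_0(x(t),u(t),t)\,dt+\Psi(x)\\
 &\text{subject to}\enspace \dot x(t)=F(x(t),u(t),t),\quad u(t)\in U\quad\text{for a.e. }t\in[0,T],\qquad x(0)=x^0.
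\end{aligned}
\tag{$\mathcal P$}
\]
Its Hamiltonian is $\Ham(x,u,p,t)=F_0(x,u,t)+\langle p,F(x,u,t)\rangle$. With this sign convention optimal controls
minimise $\Ham$. The letter $C$ stands for constants that may change from line to line. The following assumption is in
force whenever the problem $(\mathcal P)$ is considered.

\begin{assumption}\label{as:basic}
The maps $F_0$ and $F$ are continuous on $\R^n\times\R^m\times[0,T]$, directionally differentiable in $(x,u)$, and
locally Lipschitz in $(x,u)$ uniformly in $t$. One has $|F(x,u,t)|\le C(1+|x|)$ for $u\in U$. The functional
$\Psi\colon C([0,T];\R^n)\to\R$ is directionally differentiable and Lipschitz on bounded sets.
\end{assumption}

By Gronwall's inequality, the trajectories $x_u$ are uniformly bounded and uniformly Lipschitz, and both $x_u$ and
$I(u)$ depend on $u\in L^1$ in a Lipschitz way. Some of our results also require smoothness in the state.

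\begin{assumption}\label{as:smooth}
The derivatives $\nabla_xF_0$ and $\nabla_xF$ exist and are continuous in $(x,u,t)$.
\end{assumption}

\begin{remark}
DC functions are locally Lipschitz and directionally differentiable. Endpoint and pure state constraints can be included
in $\Psi$ by means of the $L_1$ or $L_\infty$ penalty terms from Ref.\cite{Dolgopolik}. Assumption~\ref{as:smooth}
requires no smoothness of $\Psi$ and no smoothness in $u$.
\end{remark}

\section{Optimality conditions}\label{sect:conditions}

\begin{definition}
A control $u$ is called \emph{d-stationary}, if $I'(u;v-u)\ge0$ for every control $v$.
\end{definition}

Let us compute this derivative. Given a control $u$ with trajectory $x$ and an $\R^n$-valued measure $\mu$ on $[0,T]$,
under Assumption~\ref{as:smooth} we define the adjoint variable $p$ as the unique solution of the linear equation
\begin{equation}\label{eq:adjoint}
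 p(t)=\mu((t,T])+\int_t^T\nabla_x\Ham(x(s),u(s),p(s),s)\,ds .
\end{equation}

\begin{proposition}\label{pr:derivative}
Let $u$ and $u+w$ be controls, $x=x_u$, and let $y$ solve $\dot y=F'(x,u,t;y,w)$, $y(0)=0$. Then
\begin{equation}\label{eq:derivative}
 I'(u;w)=\int_0^TF_0'(x,u,t;y,w)\,dt+\Psi'(x;y).
\end{equation}
If Assumption~\ref{as:smooth} holds and $p$ solves \eqref{eq:adjoint}, then
\begin{equation}\label{eq:derivativeH}
 I'(u;w)=\int_0^T\Ham'_u(x,u,p,t;w)\,dt+\Psi'(x;y)-\int_{[0,T]}\langle y,d\mu\rangle,
\end{equation}
where $\Ham'_u$ is the directional derivative in $u$.
\end{proposition}

\begin{proof}
By dominated convergence, $x+sy$ satisfies the state equation for the control $u+sw$ up to an error that is $o(s)$ in
$L^1$. Gronwall's inequality gives $x_{u+sw}=x+sy+o(s)$ uniformly, and \eqref{eq:derivative} follows. Under
Assumption~\ref{as:smooth} one has $F'(x,u,t;y,w)=\nabla_xF\,y+F'_u(x,u,t;w)$, and similarly for $F_0$. By Fubini's
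theorem,
\begin{equation}\label{eq:parts}
 \int_0^T\langle p,\dot y\rangle\,dt=\int_{[0,T]}\langle y,d\mu\rangle+\int_0^T\langle\nabla_x\Ham,y\rangle\,dt
\end{equation}
for any absolutely continuous $y$ with $y(0)=0$. Substitution in \eqref{eq:derivative} yields \eqref{eq:derivativeH}.
\end{proof}

For smooth data one takes $\mu=\nabla\Psi(x)$, and d-stationarity becomes the weak maximum principle:
$\langle\nabla_u\Ham,v-u(t)\rangle\ge0$ for all $v\in U$ and a.e. $t$.

\begin{remark}
In Ref.\cite{Dolgopolik} a feasible pair is d-stationary, if it minimises the convex majorant $Q_c$ of the penalty
function for every choice of subgradients (see Proposition~1 there). This implies d-stationarity in our sense. Indeed,
choose measurable subgradients at which the directional derivatives of all linearised convex functions along $(y,w)$
are attained. Then the terms of $Q_c$ that penalise the dynamics have zero derivative along $(y,w)$, and the derivative
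of $Q_c$ equals \eqref{eq:derivative}. If the DC components are smooth, the subgradients are unique, and the same
conclusion holds for the critical points of Ref.\cite{Dolgopolik}.
\end{remark}

\section{Problems without stationary points}\label{sect:nonexistence}

\subsection{Systems with a nonclosed set of trajectories}

We begin with a general result, whose proof shows the mechanism in its simplest form. It applies, for instance, to the
system $\dot x_1=u$, $\dot x_2=u^2$ with $U=[-1,1]$.

\begin{theorem}\label{th:universal}
Let $F$ be of class $C^\infty$, and suppose that the set of all trajectories $x_u$ is not closed in $C([0,T];\R^n)$.
Then there exists a nonnegative $C^\infty$ function $\ell(x,z,u,t)$, convex in $u$, such that the problem
\[
 \minimise\enspace z(T)\quad\text{subject to}\quad \dot x=F(x,u,t),\quad \dot z=\ell(x,z,u,t),\quad u(t)\in U,\quad
 x(0)=x^0,\quad z(0)=0
\]
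has no d-stationary controls.
\end{theorem}

\begin{proof}
\textbf{Part 1. Construction.} Let $\bar x$ be a uniform limit of trajectories that is not a trajectory. Let $\Lambda$
be a Lipschitz constant of $F$ in $x$ on a ball containing all trajectories, and put $E=e^{\Lambda T}$ and
$r_j=(5E)^{-j}$. Since $U$ is convex, smooth controls are dense among all controls in the $L^1$ norm. Hence there are
smooth controls $u_j$ whose trajectories $x_j$ satisfy $\|x_j-\bar x\|_\infty\le r_j$.

Denote by $\Omega$ the complement of the curve $\{(\bar x(t),0,t)\mid t\in[0,T]\}$ in $\R^n\times\R\times[0,T]$. The sets
\[
 A_j=\big\{(x,0,t)\bigm| r_j\le|x-\bar x(t)|\le4Er_j\big\},\qquad j\ge1,
\]
are closed and disjoint, and form a locally finite family in $\Omega$. A partition of unity gives a smooth map
$k\colon\Omega\to U$ with $k(x,z,t)=u_j(t)$ on $A_j$. Take smooth functions $a_i\ge0$ with compact supports in $\Omega$,
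whose positivity sets cover $\Omega$, and put $a=\sum_ic_ia_i$. If $c_i>0$ decrease fast enough, then the corresponding
series for $a$, $ak$, and $a|k|^2$ converge uniformly together with all derivatives. Thus the function
\[
 \ell(x,z,u,t)=a(x,z,t)\,|u-k(x,z,t)|^2,
\]
extended by zero outside $\Omega$, is of class $C^\infty$, and $a>0$ on $\Omega$.

\textbf{Part 2. Every control has positive cost.} Suppose that $z(T)=0$. Then $z\equiv0$, and $u(t)=k(x(t),0,t)$ for
a.e. $t$ with $x(t)\ne\bar x(t)$. Since $x(0)=\bar x(0)$ and $x\not\equiv\bar x$, for large $j$ there is an interval
$[t',t'']$ on which $(x(t),0,t)\in A_j$ and $|x-\bar x|$ changes from $r_j$ to $4Er_j$. On this interval $u=u_j$.
Gronwall's inequality gives $|x(t'')-x_j(t'')|\le2Er_j$, so that $|x(t'')-\bar x(t'')|\le3Er_j$, a contradiction.

\textbf{Part 3. A control of positive cost is not d-stationary.} Let $u$ be d-stationary, and let $(p,q)$ be the adjoint
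variables of $(x,z)$:
\[
 -\dot p=\nabla_xF^{\top}p+q\nabla_x\ell,\qquad -\dot q=q\,\partial_z\ell,\qquad p(T)=0,\quad q(T)=1 .
\]
In particular, $q>0$. Choose $t_0$ with $z(t_0)=z(T)/2>0$. For $t\ge t_0$ the point $(x(t),z(t),t)$ stays in a compact
subset of $\Omega$. The weak maximum principle with $v=k(x(t),z(t),t)$ gives
\[
 2qa|u-k|^2\le\langle\nabla_uF^\top p,\,k-u\rangle .
\]
Therefore $|u-k|\le C|p|$ on $[t_0,T]$. As $|\nabla_x\ell|\le C|u-k|$ there, we get $|\dot p|\le C|p|$. Hence $p=0$,
$u=k$, and $\dot z=0$ on $[t_0,T]$, which contradicts the choice of $t_0$.
\end{proof}

\subsection{A variational problem without extremals}

Neither control constraints nor nonlinear dynamics are needed for this phenomenon. Consider the functional
\[
 J(x)=\int_0^3L(x(t),\dot x(t),t)\,dt
\]
on the Hilbert space $W$ of all $x\in W^{1,2}([0,3];\R^3)$ satisfying either $x(0)=0$ (free endpoint) or $x(0)=x(3)=0$
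(fixed endpoints), with the norm $\|\dot x\|_2$. A \emph{weak extremal} is an absolutely continuous arc that satisfies
these boundary conditions and for which there is an absolutely continuous function $P$ such that
\[
 P=\nabla_uL(x,\dot x,t),\qquad \dot P=\nabla_xL(x,\dot x,t)\quad\text{a.e. on }[0,3],
\]
with $P(3)=0$ in the case of free endpoint. No Weierstrass condition is imposed.

\begin{theorem}\label{th:EL}
There exist nonnegative $C^\infty$ functions $L_0(u,t)$ and $L_1(x,u,t)$ with the following properties. The function
$L_0$ is convex in $u$, has bounded Hessian in $u$, and satisfies $L_0\ge|u|^2/4-C$. The function $L_1$ is bounded
together with each of its derivatives. For $L=L_0+\varepsilon L_1$ with any sufficiently small $\varepsilon>0$, and for
either type of boundary conditions:
\begin{enumerate}
\item the functional $J$ has no weak extremals;
\item if $\{x_k\}\subset W$ and $\nabla J(x_k)\to0$, then $J(x_k)\to\inf_WJ=0$, and no subsequence of $\{\dot x_k\}$
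converges in measure on any subset of $[0,1]$ of positive measure.
\end{enumerate}
\end{theorem}

Let us define the Lagrangian. Write $x=(x_1,x_2,z)$ and put
\[
 g(s)=\frac{s^2}{1+s^2},\qquad \vartheta(s)=\sqrt{1+s^2}-1,\qquad \lambda(z)=2-\tanh z,\qquad a(x)=e^{-1/|x|^2}.
\]
Fix three more $C^\infty$ functions:
\begin{itemize}
\item an even function $\psi$ with $\psi=0$ on $[-3,3]$, $\psi''(s)>0$ for $|s|>3$, and $\psi''(s)=1$ for $|s|\ge4$;
\item a nonincreasing function $\chi$ with $0<\chi\le1$ on $[0,1)$ and $\chi=0$ on $[1,3]$;
\item a function $\omega\colon(0,\infty)\to(0,\infty)$ with $\omega(r/4)=4\omega(r)$ and $\omega=20$ on $[1,2]$.
\end{itemize}
Let $\beta=2.404\ldots$ be the first positive zero of the Bessel function of order zero, so that
\begin{equation}\label{eq:bessel}
 \int_0^{2\pi}\cos(\beta\sin s)\,ds=0 .
\end{equation}
Define $k(x,t)=\beta\sin\big(t\,\omega(|x|)\big)$ for $x\neq 0$, and
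\begin{gather*}
 \ell(x,u,t)=g(u_2-\cos u_1)+a(x)\,g\big(u_1-k(x,t)\big),\\
 L_0(u,t)=\sum_{i=1}^3\psi(u_i)+\chi(t)\vartheta(u_3),\qquad L_1(x,u,t)=\chi(t)\lambda(z)\ell(x,u,t),
\end{gather*}
where the second term of $\ell$ is zero at $x=0$.

Every derivative of $k$ is bounded for $|x|\ge1$ and grows at most like a power of $1/|x|$ at the origin, where $a$ is
flat. Hence $\ell$ is of class $C^\infty$ with bounded derivatives, and $L_0$ and $L_1$ have the stated regularity and
growth. Since $\ell$ is even in $z$, there is $K>0$ such that
\begin{equation}\label{eq:K}
 |\nabla_{x,u}(\lambda\ell)|\le K,\qquad |\lambda\,\partial_z\ell|\le K|z| .
\end{equation}
Fix any $\varepsilon>0$ with $\varepsilon K\le1/6$.

To prove both statements at once, we admit oscillating velocities. A \emph{relaxed extremal} consists of absolutely
continuous functions $x$ and $P$, satisfying the same boundary conditions as above, and a measurable family of
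probability measures $\pi_t$ on $\R^3$ such that for a.e. $t$
\begin{equation}\label{eq:relaxedEL}
 \nabla_uL(x(t),u,t)=P(t)\enspace\text{for $\pi_t$-a.e. }u,\qquad
 \dot x=\int u\,d\pi_t,\qquad \dot P=\int\nabla_xL(x,u,t)\,d\pi_t .
\end{equation}

\begin{lemma}\label{lem:relaxed}
For every relaxed extremal one has $L(x(t),u,t)=0$ for $\pi_t$-a.e. $u$ and a.e. $t\in[0,3]$. Furthermore, for a.e.
$t\in[0,1]$ the measure $\pi_t$ is not a Dirac measure.
\end{lemma}

\begin{proof}
Statements involving $u$ are understood for $\pi_t$-a.e. $u$ and a.e. $t$.

\textbf{Part 1. $P=0$ on $[1,3]$.} On this interval $P$ is constant, so only the case of fixed endpoints needs an
argument. If $P_i(1)\ne0$, then $u_i=c$ on $[1,3]$, where $\psi'(c)=P_i(1)$ and $|c|>3$. Hence $|x_i(1)|=2|c|$ (here
$x_3=z$). On $[0,1]$ we have $|P(t)-P(1)|\le\varepsilon K$, and therefore
\[
 |\psi'(u_i)|\le|\psi'(c)|+1+2\varepsilon K<\psi'(|c|)+2\le\psi'(|c|+3).
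\]
Thus $|x_i(1)|\le|c|+3<2|c|$, a contradiction.

\textbf{Part 2. $z(1)\ge\|z\|/3$, where $\|z\|=\max_{[0,1]}|z|$.} For $t\in[0,1)$ one has
\begin{equation}\label{eq:P3}
 P_3(t)=\varepsilon\int_t^1\chi(s)\int\big(|\lambda'(z)|\,\ell-\lambda\,\partial_z\ell\big)\,d\pi_s\,ds .
\end{equation}
As $\chi$ is nonincreasing, $|P_3(t)|\le\chi(t)/6$. On the other hand, $P_3=\chi\vartheta'(u_3)+\psi'(u_3)$, and these
two terms never have opposite signs. It follows that $|\vartheta'(u_3)|\le1/6$, whence $|u_3|<1$ and $\psi'(u_3)=0$. So
$u_3$ is determined by $P_3(t)$, and
\begin{equation}\label{eq:zdot}
 \dot z=u_3=b(t)\,\frac{P_3(t)}{\chi(t)},\qquad b=\sqrt{1+\dot z^2}\in[1,2].
\end{equation}
Substitute \eqref{eq:P3} into \eqref{eq:zdot} and integrate. We obtain $z=z^{(1)}+z^{(2)}$, where $z^{(1)}$ comes from
the term $|\lambda'|\ell$ and is nonnegative and nondecreasing, while $|z^{(2)}|\le2\varepsilon K\|z\|\le\|z\|/3$ by
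\eqref{eq:K}. Hence $z^{(1)}(1)\ge2\|z\|/3$ and $z(1)\ge\|z\|/3$.

\textbf{Part 3. $z=0$ on $[0,1]$.} Otherwise $z(1)>0$. Let $t_0$ be the last point of $[0,1]$ with $z(t_0)=z(1)/2$. On
$[t_0,1]$ the function $a(x(t))$ is bounded away from zero. For $i=1,2$ one has $|\psi'(u_i)|\le2\varepsilon K<1$, so
that $|u_i|<5$. Put $r=u_2-\cos u_1$ and $s=u_1-k(x,t)$. The first relation in \eqref{eq:relaxedEL} gives
\[
 P_2=\varepsilon\chi\lambda g'(r)+\psi'(u_2),\qquad
 P_1-\varepsilon\chi\lambda g'(r)\sin u_1=\varepsilon\chi\lambda\,a\,g'(s)+\psi'(u_1).
\]
Since $\psi'=0$ on $[-3,3]$ and $|k|<3$, the two terms on each right-hand side never have opposite signs. Consequently,
\[
 \varepsilon\chi\lambda|g'(r)|\le|P_2|,\qquad \varepsilon\chi\lambda\,a\,|g'(s)|\le|P_1|+|P_2| .
\]
As $|r|,|s|\le8$, this yields $\chi(|r|+|s|)\le C|P|$. Also $|\nabla_x(\lambda\ell)|\le C(|r|+|s|)$, and therefore
$|\dot P|\le C|P|$ on $[t_0,1]$. Now $P(1)=0$ implies that $P=0$ there, and \eqref{eq:zdot} gives $z(t_0)=z(1)$, which
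is false.

\textbf{Part 4. $x=0$ on $[0,1]$.} By Part~3 and \eqref{eq:zdot} we have $P_3=0$. Then \eqref{eq:K} and \eqref{eq:P3}
show that $\ell=0$ on $[0,1]$. Thus $u_2=\cos u_1$, and $u_1=k(x,t)$ whenever $x\ne0$. If $x$ does not vanish identically
on $[0,1]$, then for large $j$ there is an interval $[t',t'']\subset[0,1]$ on which $|x|$ passes from $4^{-j}$ to
$2\cdot4^{-j}$ and stays between these values. On this interval
\[
 \dot x(t)=\big(\beta\sin(\omega_jt),\ \cos(\beta\sin(\omega_jt)),\ 0\big),\qquad\omega_j=20\cdot4^j .
\]
This periodic function has norm less than $3$ and, by \eqref{eq:bessel}, zero mean. Hence
$|x(t'')-x(t')|\le6\pi/\omega_j<4^{-j}$, a contradiction.

Thus, for a.e. $t\in[0,1]$ the measure $\pi_t$ has barycentre $0$ and is concentrated on the set $\{u_2=\cos u_1\}$,
which does not contain $0$. So it is not a Dirac measure. Finally, the gradient of the nonnegative function $\ell$
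vanishes at its zeros. Therefore $\dot P=0$, so that $P\equiv0$ and $\psi'(u_i)=0$ for all $i$ on $[0,3]$. Together with
$u_3=\ell=0$ on $[0,1]$, this gives $L=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:EL}]
A weak extremal would be a relaxed extremal with Dirac measures $\pi_t$, so the first statement follows from
Lemma~\ref{lem:relaxed}.

The Hessian of $L$ in $(x,u)$ is bounded, so $J$ has a Lipschitz gradient on $W$. Let $\nabla J(x_k)\to0$. Integration
by parts gives functions $P_k$, with $P_k(3)=0$ in the case of free endpoint, such that
\[
 \dot P_k=\nabla_xL(x_k,\dot x_k,t),\qquad e_k:=\nabla_uL(x_k,\dot x_k,t)-P_k\to0\quad\text{in }L^2 .
\]
The functions $\nabla_xL$ and $\nabla_uL-u$ are bounded. Hence $\{P_k\}$ is bounded in $W^{1,\infty}$ (for fixed
endpoints, use $\int_0^3\dot x_k\,dt=0$), and $|\dot x_k|\le C+|e_k|$. In particular, the functions $|\dot x_k|^2$ are
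uniformly integrable.

Every subsequence therefore has a further subsequence along which $x_k$ and $P_k$ converge uniformly and $\dot x_k$
generates a Young measure $\pi$ (see Ball\cite{Ball}). The limit is a relaxed extremal, and
$J(x_k)\to\int_0^3\!\int L\,d\pi_t\,dt=0$ along this subsequence. Hence $J(x_k)\to0$. Convergence in measure on some set
would make $\pi_t$ a Dirac measure a.e. on that set, which Lemma~\ref{lem:relaxed} excludes. Lastly, sequences with
$\nabla J(x_k)\to0$ exist by Ekeland's principle, so $\inf_WJ=0$.
\end{proof}

\begin{remark}\label{rem:box}
Add the constraint $u(t)\in U=[-7,7]^3$ to the free-endpoint problem. One obtains a problem of the form $(\mathcal P)$
with $F=u$ that satisfies Assumptions~\ref{as:basic} and \ref{as:smooth}. Its adjoint variable satisfies $|p|\le1/6$,
while $\psi'(7)\ge3$. Hence a d-stationary control would take values in the interior of $U$ and define a weak extremal.
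So this problem has no d-stationary controls either.
\end{remark}

\subsection{Behaviour of B-STEP-DCA}

The problem from Theorem~\ref{th:EL} belongs to the class studied in Ref.\cite{Dolgopolik}. In the notation of that
paper, we include the linear equation $\dot x=u$ and the boundary conditions in the set $X_0$, so that no penalty terms
remain. Fix any DC decomposition $L=G_0-H_0$ in which $\nabla_{x,u}H_0$ is Lipschitz in $(x,u)$ uniformly in $t$. One can
take $H_0=M(|x|^2+|u|^2)$ with large $M$, which makes both components smooth and strongly convex.

An iteration of the method then has the following form. Let $Q_k$ be the convex majorant of $J$ obtained by linearising
$H_0$ at $(x_k,\dot x_k)$. One finds an $\varepsilon_k$-minimiser $\tilde x_k$ of $Q_k$ among the Lipschitz arcs in $W$
such that $Q_k(\tilde x_k)\le Q_k(x_k)$. The line search then returns $x_{k+1}$ with
$J(x_{k+1})\le J(\tilde x_k)+\nu_k$.

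\begin{corollary}\label{cor:DCA}
Let $\{(x_k,u_k)\}$ be an infinite sequence generated by B-STEP-DCA for this problem from an arbitrary initial guess,
with $\varepsilon_k\to0$ and $\sum_k\nu_k<+\infty$. Then $J(x_k)\to\inf_WJ$, but the sequence has no limit points in
$W^{1,1}\times L^1$.
\end{corollary}

\begin{proof}
There is $M'>0$ such that for all $k$ and all $x\in W$
\[
 J(x)\le Q_k(x)\le J(x_k)+\langle\nabla J(x_k),x-x_k\rangle+\tfrac{M'}{2}\|x-x_k\|^2 .
\]
Since Lipschitz arcs are dense in $W$, it follows that
\[
 J(x_{k+1})\le J(x_k)+\nu_k+\min\Big\{0,\ \varepsilon_k-\tfrac{1}{2M'}\|\nabla J(x_k)\|^2\Big\}.
\]
As $J\ge0$ and $\sum_k\nu_k<+\infty$, the sequence $\{J(x_k)\}$ converges. The same inequality then gives
$\nabla J(x_k)\to0$, and Theorem~\ref{th:EL} applies.
\end{proof}

The conclusion holds for any other method that drives the gradient to zero, such as gradient descent with a small
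constant step.

\subsection{A semialgebraic DC problem}

The previous constructions use infinitely flat functions. For nonsmooth problems these can be avoided. For
$x,u\in\R^2$ and $z\in\R$ define the DC function
\[
 \ell(x,z,u)=\max\big\{0,\ \langle x,u\rangle-z,\ 1-|u|-|x_1u_2-x_2u_1|\big\}.
\]

\begin{theorem}\label{th:semialg}
The problem
\[
 \minimise\enspace z(1)\quad\text{subject to}\quad\dot x=u,\quad\dot z=\ell(x,z,u),\quad|u(t)|\le2,\quad x(0)=0,\quad
 z(0)=0
\]
has no d-stationary controls.
\end{theorem}

\begin{proof}
Fix a control $u$. If $z(1)=0$, then $\langle x,\dot x\rangle\le0$, so that $x\equiv0$, $u=0$, and $\ell=1$, which is
absurd. Thus $z(1)>0$. Choose $t_0$ with $z(t_0)=z(1)/2$ and put $\delta=\min\{1,z(t_0)\}$.

Write $A=\langle x,u\rangle-z$, $B=1-N(u)$, and $R=\max\{A,B\}$, where $N(u)=|u|+|x_1u_2-x_2u_1|$ is a norm for each
$x$. For $t\ge t_0$ with $R\ge0$ we choose a vector $d=d(t)$, measurably in $t$, such that
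\begin{equation}\label{eq:d}
 |u+d|\le2,\qquad R'_u(x,z,u;d)\le-\delta^2/2 .
\end{equation}

\textbf{Case 1: $A>B$.} Then $\langle x,u\rangle\ge\delta$, and we take $d=-u$.

\textbf{Case 2: $B>A$.} Then $|u|\le1$. We take $d=u/|u|$, or any unit vector if $u=0$, and get $N'(u;d)\ge1$.

\textbf{Case 3: $A=B$.} Then $|u|\le N(u)\le1$ and $|x|\ge\langle x,u\rangle\ge\delta$. Let $e$ be a unit vector
orthogonal to $x$ with $\langle e,u\rangle\ge0$, so that $N'(u;e)\ge|x|\ge\delta$. Take $d=e-\delta u/2$. Then
$\langle x,d\rangle\le-\delta^2/2$ and, by homogeneity, $N'(u;d)=N'(u;e)-\delta N(u)/2\ge\delta/2$.

Put $d(t)=0$ for all other $t$, and let $w(t)=e^{M(t-1)}d(t)$ with $M>0$. Then $u+w$ is a control. The corresponding
solution $y=(y_x,y_z)$ of the variational equation from Proposition~\ref{pr:derivative} vanishes on $[0,t_0]$ and
satisfies
\[
 |y(t)|\le C\int_0^t|w|\,ds\le\frac CMe^{M(t-1)}
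\]
with constants independent of $M$. For large $M$, it follows from \eqref{eq:d} that the derivative of $R$ along $(y,w)$
is negative at all $t\ge t_0$ with $R\ge0$. Since $\ell=\max\{0,R\}$, on $[t_0,1]$ we have $\dot y_z=0$ where $R\le0$,
and $\dot y_z<0$ where $R>0$. The latter set has positive measure, because $z(1)>z(t_0)$. Hence $I'(u;w)=y_z(1)<0$.
\end{proof}

\section{Existence of stationary points}\label{sect:existence}

\subsection{Hamiltonians without flat valleys}

Denote by $\mathcal M(x,p,t)$ the set of local minimisers of $\Ham(x,\cdot,p,t)$ on $U$. A continuous function has at
most countably many local minimum values, so it is constant on every connected set of local minimisers. The next
assumption forbids such flat valleys, but allows any number of separate local minima.

\begin{assumption}\label{as:nonflat}
For all $x,p\in\R^n$ and $t\in[0,T]$ the set $\mathcal M(x,p,t)$ is totally disconnected.
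\end{assumption}

For $m=1$ this means that $\Ham$ is not constant in $u$ on any interval. For any $m$ the sets $\mathcal M(x,p,t)$ are
finite, if $F$ is affine in $u$ and $F_0$ is the minimum of finitely many functions that are strictly convex in $u$.

Below, open sets, neighbourhoods, and boundaries are taken relative to $U$. Let $\mathcal O$ be the countable family of
nonempty intersections of $U$ with finite unions of open balls having rational centres and radii. Note that
$U\in\mathcal O$. We call $O\in\mathcal O$ a \emph{well} of a function $h\in C(U)$, if all minimisers of $h$ on $\cl O$
belong to $O$. These minimisers are then local minimisers of $h$ on $U$. Since the boundary of $O$ is compact, $O$
remains a well under all sufficiently small uniform perturbations of $h$.

\begin{lemma}\label{lem:well}
Suppose that the set of local minimisers of $h\in C(U)$ is totally disconnected. Then for any local minimiser $u$ and any
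neighbourhood $V$ of $u$ there is a well $O$ of $h$ such that $u\in O$, $\cl O\subset V$, and $\min_{\cl O}h=h(u)$.
\end{lemma}

\begin{proof}
Choose a compact neighbourhood $B\subset V$ of $u$ such that $h\ge h(u)$ on a neighbourhood of $B$. The compact set
$S=\{v\in B\mid h(v)=h(u)\}$ consists of local minimisers. It is thus totally disconnected, and hence has a base of sets
that are open and closed in $S$. Take such a set $S_1\ni u$ lying in the interior of $B$. Cover $S_1$ by a set
$O\in\mathcal O$ whose closure lies in $B$ and misses the compact set $S\setminus S_1$. Then $h>h(u)$ on the boundary of
$O$.
\end{proof}

\subsection{Solvability of the local maximum principle}

Let $\partial\Psi$ be the generalised gradient of Clarke\cite{Clarke}. Its elements are measures. If $\Psi$ is regular in
the sense of Clarke, then $\Psi'(x;y)\ge\int\langle y,d\mu\rangle$ for all $\mu\in\partial\Psi(x)$. Smooth and convex
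functionals are regular, as are the $L_1$ and $L_\infty$ penalty terms for smooth endpoint and state constraints, and
sums of these.

\begin{theorem}\label{th:existence}
Let Assumptions~\ref{as:basic}--\ref{as:nonflat} hold. Then for any $\eta>0$ there exist a control $u$ with trajectory
$x$ and a measure $\mu\in\partial\Psi(x)$ such that for the solution $p$ of \eqref{eq:adjoint} and a.e. $t$ one has
\begin{equation}\label{eq:localMP}
 u(t)\in\cl\mathcal M(x(t),p(t),t),\qquad \Ham(x(t),u(t),p(t),t)\le\min_{v\in U}\Ham(x(t),v,p(t),t)+\eta .
\end{equation}
The control $u$ is d-stationary, provided $\Psi$ is regular and either all sets $\mathcal M(x,p,t)$ are closed (e.g.
finite) or $F_0$ and $F$ are continuously differentiable in $u$.
\end{theorem}

We use the following theorem of Fryszkowski\cite{Fryszkowski}: a lower semicontinuous multifunction from a compact
metric space to $L^1([0,T];\R^m)$ with nonempty, closed, and decomposable values has a continuous selection. A set is
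decomposable, if together with $u$ and $v$ it contains every function that equals $u$ on a measurable set and $v$ on its
complement.

\begin{proof}
\textbf{Part 1. Lower semicontinuity.} Let $\mathcal M_\eta(x,p,t)$ consist of those points of $\mathcal M(x,p,t)$ at
which $\Ham<\min_U\Ham+\eta$. This set is nonempty. Take $u\in\mathcal M_\eta(x,p,t)$, a neighbourhood $V$ of $u$, and a
well $O$ from Lemma~\ref{lem:well}. If $(x',p')$ is close to $(x,p)$, then $O$ is a well of $\Ham(x',\cdot,p',t)$, and
the minimum of this function on $\cl O$ exceeds its global minimum by less than $\eta$. So $\mathcal M_\eta(x',p',t)$
meets $V$. Thus $\mathcal M_\eta$ and its closure $\mathcal N$ are lower semicontinuous in $(x,p)$.

\textbf{Part 2. A continuous selection.} For all controls $u$ and all $\mu\in\partial\Psi(x_u)$ the solutions of
\eqref{eq:adjoint} are uniformly bounded and have uniformly bounded variation. By the theorems of Arzel\`a--Ascoli and
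Helly, all the pairs $(x_u,p)$ lie in a compact convex set $\mathcal K\subset C\times L^1$.

For $\theta=(x,p)\in\mathcal K$, with $p$ a Borel representative, the graph of $t\mapsto\mathcal M_\eta(\theta(t),t)$ is
a Borel set, because local minimality can be tested on a countable dense subset of $U$. By the measurable projection
theorem, $t\mapsto\mathcal N(\theta(t),t)$ is a measurable multifunction. The set $\mathcal G(\theta)$ of its measurable
selections is therefore nonempty, and it is closed in $L^1$ and decomposable.

Let $\theta_k\to\theta$ and $u\in\mathcal G(\theta)$. Along any subsequence of $\{\theta_k\}$ that converges a.e., the
distance from $u(t)$ to $\mathcal N(\theta_k(t),t)$ tends to zero a.e. by Part~1. Taking measurable nearest points and
using dominated convergence, we see that the distance from $u$ to $\mathcal G(\theta_k)$ tends to zero. So $\mathcal G$
is lower semicontinuous, and has a continuous selection $\theta\mapsto u_\theta\in L^1$.

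\textbf{Part 3. A fixed point.} Let $\mathcal T(\theta)\subset\mathcal K$ be the set of all pairs $(x,p)$ in which $x$ is
the trajectory of $u_\theta$, and $p$ solves \eqref{eq:adjoint} for $(x,u_\theta)$ and some $\mu\in\partial\Psi(x)$. It
is nonempty and convex, since $p$ depends affinely on $\mu$.

The graph of $\mathcal T$ is closed. Indeed, let $\theta_k\to\theta$, and let $(x_k,p_k)\in\mathcal T(\theta_k)$ converge
to $(x,p)$. Then $u_{\theta_k}\to u_\theta$ in $L^1$, so $x$ is the trajectory of $u_\theta$. A subsequence of the
measures $\mu_k$ converges weakly${}^*$ to some $\mu\in\partial\Psi(x)$. By Fubini's theorem the functions
$\mu_k((t,T])$ converge weakly in $L^1$ to $\mu((t,T])$, and one can pass to the limit in \eqref{eq:adjoint}.

By the Kakutani--Fan--Glicksberg theorem there is $\theta\in\mathcal T(\theta)$. The control $u=u_\theta$ satisfies
\eqref{eq:localMP}. Under either of the two alternative assumptions of the theorem, the inclusion in \eqref{eq:localMP}
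implies that $\Ham'_u(x,u,p,t;v-u)\ge0$ for all $v\in U$. If $\Psi$ is regular, d-stationarity now follows from
\eqref{eq:derivativeH}.
\end{proof}

By Remark~\ref{rem:box}, Assumption~\ref{as:nonflat} cannot be dropped. For problems that are convex in the state the
control just found is nearly optimal.

\begin{corollary}
Suppose, in addition, that $F=A(t)x+b(u,t)$ and $F_0=F_{01}(x,t)+F_{02}(u,t)$, and that $F_{01}(\cdot,t)$ and $\Psi$ are
convex. Then the control from Theorem~\ref{th:existence} satisfies $I(u)\le\inf I+\eta T$.
\end{corollary}

\begin{proof}
For any control $v$, convexity and identity \eqref{eq:parts} with $y=x_v-x_u$ give
\[
 I(v)-I(u)\ge\int_0^T\big(\Ham(x,v,p,t)-\Ham(x,u,p,t)\big)\,dt\ge-\eta T. \qedhere
\]
\end{proof}

\begin{remark}
Let $\Psi=\Psi_0+c\varphi$, where $\varphi$ is a penalty term. Suppose that there is $\alpha>0$ such that for every
infeasible control $u$ the derivative of $\varphi(x_u)$ in some direction $v-u$ is at most $-\alpha$. The derivatives of
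the remaining part of $I$ in such directions are uniformly bounded. Hence for large $c$ every d-stationary control is
feasible, and Theorem~\ref{th:existence} yields stationary points of the constrained problem.
\end{remark}

\subsection{Stationary points near minimising sequences}

Without convexity in the state, a fixed point argument gives no information about the cost. We obtain it for generic
problems, now allowing a nonsmooth concave dependence of the cost on the state:
\begin{equation}\label{eq:Psi}
 \Psi(x)=g_0(x(T))-h_0(x(T))-\int_0^Th_1(x(t),t)\,dt .
\end{equation}
Here $g_0$ is continuously differentiable, $h_0$ is convex, and $h_1$ is continuous and convex in $x$.

Let $Z$ be any separable Banach space that is continuously embedded in $C([0,T];\R^{2n})$ and dense in $L^2$. It may
consist of analytic functions. For $\sigma=(\xi,\zeta)\in Z$ denote by $(\mathcal P_\sigma)$ the problem obtained from
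$(\mathcal P)$ by replacing $F_0$ with $F_0+\langle\xi(t),x\rangle$ and $F$ with $F+\zeta(t)$, and denote its cost by
$I_\sigma$. This perturbation does not change the dependence of the Hamiltonian on $u$.

\begin{theorem}\label{th:generic}
Let Assumptions~\ref{as:basic}--\ref{as:nonflat} hold, and let $\Psi$ have the form \eqref{eq:Psi}. Then there is a dense
$G_\delta$ set $Z_0\subset Z$, having full measure for every nondegenerate Gaussian measure on $Z$, with the following
property. For any $\sigma\in Z_0$ and $\varepsilon>0$ there exists $\kappa>0$ such that for every control $u$ with
$I_\sigma(u)\le\inf I_\sigma+\kappa$ one can find a d-stationary control $u_*$ of the problem $(\mathcal P_\sigma)$
satisfying $|u(t)-u_*(t)|\le\varepsilon$ outside a set of measure at most $\varepsilon$. Moreover, $u_*$ is a uniform
limit of step functions.

In particular, for $\sigma\in Z_0$ there is a minimising sequence consisting of d-stationary controls.
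\end{theorem}

\begin{proof}
\textbf{Part 1. Relaxed problems in tubes.} A \emph{tube} is a step function $O\colon[0,T]\to\mathcal O$ whose
breakpoints are rational multiples of $T$. There are countably many tubes. Let $\mathcal R_O$ be the set of relaxed
controls, that is, measurable families $\pi$ of probability measures, with $\pi_t$ supported in $\cl O(t)$. We use the
standard facts (see Warga\cite{Warga}) that $\mathcal R_O$ is compact and metrisable in the weak${}^*$ topology, that
ordinary controls are dense in it, and that the trajectory and the cost $I_\sigma(\pi)$ are continuous in $(\pi,\sigma)$.
The function $V_O(\sigma)=\min_{\mathcal R_O}I_\sigma$ is locally Lipschitz by Gronwall's inequality.

For a relaxed control $\pi$ with trajectory $x$, let $\Theta_\sigma(\pi)$ be the set of all pairs $(x,p)$ such that
\[
 -\dot p=\int\nabla_x\Ham(x,u,p,t)\,d\pi_t+\xi-b,\qquad p(T)=\nabla g_0(x(T))-b_0
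\]
for some $b_0\in\partial h_0(x(T))$ and some measurable $b(t)\in\partial_xh_1(x(t),t)$. For bounded $\sigma$ these pairs
are uniformly bounded and uniformly Lipschitz. Passing to weak limits of the functions $b$, one sees that the graph of
$(\pi,\sigma)\mapsto\Theta_\sigma(\pi)$ is closed, the pairs $(x,p)$ being endowed with the uniform norm.

Let $\pi$ be optimal in $\mathcal R_O$ and $(x,p)\in\Theta_\sigma(\pi)$. Replace $h_0$ and $h_1$ by their linearisations
along $x$ with slopes $b_0$ and $b$. This gives a majorant of the cost that is smooth in the state and exact at
$(\pi,\sigma)$. As in Proposition~\ref{pr:derivative}, its derivatives in the directions $\pi'-\pi$ and $(\xi',\zeta')$
equal, respectively,
\begin{equation}\label{eq:variations}
 \int_0^T\!\!\int\Ham(x,u,p,t)\,d(\pi'_t-\pi_t)\,dt\qquad\text{and}\qquad
 \int_0^T\big(\langle x,\xi'\rangle+\langle p,\zeta'\rangle\big)\,dt .
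\end{equation}
The first expression is nonnegative for all $\pi'\in\mathcal R_O$. Therefore, for a.e. $t$,
\begin{equation}\label{eq:support}
 \pi_t\text{ is concentrated on the set of minimisers of }\Ham(x(t),\cdot,p(t),t)\text{ on }\cl O(t).
\end{equation}

\textbf{Part 2. The set $Z_0$.} Let $\Theta_O(\sigma)$ be the union of the sets $\Theta_\sigma(\pi)$ over all optimal
$\pi\in\mathcal R_O$. Define $Z_0$ as the set of those $\sigma$ for which $\Theta_O(\sigma)$ is a singleton for every
tube $O$. Each multifunction $\Theta_O$ is upper semicontinuous and compact-valued, so $Z_0$ is a $G_\delta$ set.

For fixed optimal $\pi$, the majorant from Part~1, viewed as a function of the perturbation, lies above $V_O$ and touches
it at $\sigma$. If $V_O$ is G\^ateaux differentiable at $\sigma$, its derivative must thus be the second expression in
\eqref{eq:variations}. Since $Z$ is dense in $L^2$, this determines $(x,p)$, and $\Theta_O(\sigma)$ is a singleton. A
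locally Lipschitz function on a separable Banach space is G\^ateaux differentiable outside a set that is null for every
nondegenerate Gaussian measure (Phelps\cite{Phelps}). Hence $Z_0$ has full measure, and in particular is dense.

Fix $\sigma\in Z_0$, omit it from the notation, and let $\theta_O=(x_O,p_O)$ be the unique element of $\Theta_O$. By
Part~1,
\begin{equation}\label{eq:stability}
 \pi_k\in\mathcal R_O,\quad I(\pi_k)\to V_O,\quad\theta_k\in\Theta(\pi_k)\qquad\Longrightarrow\qquad
 \theta_k\to\theta_O\ \text{uniformly}.
\end{equation}
Call a tube $O$ a \emph{trap}, if its value on each interval of constancy is a well of $\Ham(x_O(t),\cdot,p_O(t),t)$ for
all $t$ in the closure of this interval. The tube $O\equiv U$ is a trap.

\textbf{Part 3. Refinement of traps.} We claim that for any trap $O$ and any $r>0$ there is $\rho>0$ with the following
property. For each $\delta>0$ there is $\kappa>0$ such that for every ordinary control $u\in\mathcal R_O$ with
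$I(u)\le V_O+\kappa$ one can find a trap $O'$ satisfying:
\begin{itemize}
\item[(a)] $\diam O'(t)\le r$, and $O(t)$ contains the $\rho$-neighbourhood of $O'(t)$, for all $t$;
\item[(b)] $V_{O'}\le V_O+\delta$, and $u(t)\in O'(t)$ outside a set of measure at most $\delta$.
\end{itemize}
It is essential that $\rho$ does not depend on $\delta$.

Put $h_t=\Ham(x_O(t),\cdot,p_O(t),t)$. Consider the closure of an interval of constancy of $O$, and let $S(t)$ be the set
of minimisers of $h_t$ on the corresponding set $\cl O$. Since $O$ is a trap, $S(t)$ is a compact subset of $O$
consisting of local minimisers. By Lemma~\ref{lem:well} it is covered by finitely many wells of $h_t$, having diameter at
most $r$ and closures in $O$. For all $t'$ close to $t$ these sets are wells of $h_{t'}$ and cover $S(t')$.

By compactness, we can refine the partition, keeping the breakpoints rational multiples of $T$, so that on each closed
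subinterval a single finite family of wells has these properties. As only finitely many wells occur, there is $\rho>0$
for which each of them satisfies the inclusion in (a). There is also $\gamma>0$ such that they remain wells on their
subintervals, if $\theta_O$ is replaced by any $\theta$ with $\|\theta-\theta_O\|_\infty<\gamma$. Denote by $G(t)$ the
union of the wells assigned to the moment $t$.

Let $\{u_k\}\subset\mathcal R_O$ be any sequence of ordinary controls with $I(u_k)\to V_O$. All its relaxed limit points
are optimal, and by \eqref{eq:support} they give no mass to the closed sets $U\setminus G(t)$. Hence the measure of
$\{t\mid u_k(t)\notin G(t)\}$ tends to zero. Approximating measurable sets by finite unions of intervals, we obtain
tubes $O_k$, whose values are among the assigned wells, such that $u_k(t)\in O_k(t)$ outside a set of measure tending to
zero. Modifying $u_k$ on this set shows that $V_{O_k}\to V_O$.

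Since $\mathcal R_{O_k}\subset\mathcal R_O$, relation \eqref{eq:stability} gives $\theta_{O_k}\to\theta_O$. Consequently,
for all large $k$ the tube $O_k$ is a trap and satisfies (a) and (b) for $u=u_k$. As the sequence $\{u_k\}$ was
arbitrary, the required $\kappa$ exists.

\textbf{Part 4. Passage to the limit.} We construct traps $O^j$ inductively, starting from $O^0\equiv U$. Apply Part~3 to
$O^j$ with $r=2^{-j}\varepsilon$, and decrease the resulting number $\rho_j$ so that $\rho_j\le2^{-j}\varepsilon$ and, for
$j\ge1$, $\rho_j\le\rho_{j-1}$. Let $\kappa_j$ correspond to $\delta=2^{-j}\rho_j$, and let $O^{j+1}$ be the trap
obtained from some $\kappa_j$-optimal ordinary control in $\mathcal R_{O^j}$. For $j=0$ we use the control $u$ from the
statement of the theorem, with $\kappa=\kappa_0$.

The compact sets $\cl O^j(t)$ decrease to a single point $u_*(t)$, uniformly in $t$. Thus $u_*$ is a uniform limit of
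step functions, and by (a) and (b) for $j=0$ it is as close to $u$ as required. Continuity of the cost gives
$I(u_*)=\lim_jV_{O^j}$, and therefore
\[
 I(u_*)-V_{O^j}\le\sum_{i\ge j}2^{-i}\rho_i\le2^{1-j}\rho_j .
\]
Let $v$ be any control and $s_j=\rho_j/(1+\diam U)$, so that $s_j\to0$. Since $u_*(t)\in\cl O^{j+1}(t)$, property (a)
shows that for large $j$ the control $u_*+s_j(v-u_*)$ takes values in $O^j(t)$. Hence
\[
 \frac{I(u_*+s_j(v-u_*))-I(u_*)}{s_j}\ge-2^{1-j}(1+\diam U).
\]
By Proposition~\ref{pr:derivative} the left-hand side tends to $I'(u_*;v-u_*)$, so $u_*$ is d-stationary. The last
statement of the theorem follows from the Lipschitz continuity of $I$ in $L^1$.
\end{proof}

\begin{remark}
The perturbations used here do not restore the existence of optimal controls. Take $n=m=1$, $U=[-2,2]$, $x^0=0$, $F=u$,
$F_0=(u^2-1)^2+x^2$, $\Psi=0$, and $Z=\{\sigma\in C^1\mid\xi(0)=0\}$. Up to a constant, $I_\sigma$ equals
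$\int_0^T((u^2-1)^2+(x+\xi/2)^2)\,dt$. Whenever $\|\dot\xi/2+\zeta\|_\infty<1$, this integral has infimum zero and is
positive for every control. So for all $\sigma$ in a ball of $Z$ there is no optimal control, while for generic $\sigma$
in this ball every minimising sequence approaches the set of d-stationary controls in $L^1$.
\end{remark}

\section{Conclusions}

We showed that a nonconvex optimal control problem may have no stationary points, even if it is an unconstrained smooth
variational problem of quadratic growth, or an autonomous semialgebraic DC problem. The existence of limit points, which
is assumed in the convergence theory of B-STEP-DCA and similar methods, can thus fail for every initial guess, and
convergence to d-stationary controls cannot be guaranteed by any modification of the method. On the other hand, for
problems that are smooth in the state the obstruction is a flat valley of the Hamiltonian. In its absence the local
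maximum principle is solvable in ordinary controls, and generically d-stationary controls lie near every minimising
sequence.

Several questions remain open. We do not know whether a smooth counterexample can be real analytic, or whether nearly
optimal d-stationary controls exist for the exceptional perturbations in Theorem~\ref{th:generic}. Our results on
d-stationarity treat convex and concave nonsmoothness of the cost in the state separately, and do not cover dynamics that
is nonsmooth in the state. Finally, Theorems~\ref{th:existence} and \ref{th:generic} are existence results. Turning the
nested traps into an implementable, strongly convergent method would require computable choices of their parameters.

\end{document}
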